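# A Short Convergence Proof for LOSP by a One-Round Mean–Variance Split

Claude

*Autonomous unpublished manuscript*

***Abstract*—LOSP is a distributed Stochastic Gradient Descent (SGD) method that overlaps computation with communication, allows unequal numbers of local updates, and compensates stale models locally. Wang et al. analyzed it on non-convex objectives through four auxiliary lemmas and a cancellation across rounds. We give a short, self-contained proof of their main theorem that conditions once, at the start of a round, and splits each error term into its mean and its variance. The means are absorbed by the Cauchy–Schwarz inequality, and the variances all follow from one scalar recursion. Under the original assumptions and learning-rate condition, we obtain (1) the original bound with its exact constants, as a consequence of a sharper one, and (2) the linear speedup in the number of workers and in the average number of local updates. The proof also avoids an orthogonality claim of the original argument that is false in general.**

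***Index Terms*—Overlap Synchronization, Local Compensation, Local SGD, Non-convex Optimization, Convergence Analysis**

## I. Introduction

Large models are commonly trained by many workers that exchange updates through a parameter server. When the network is slow, the workers spend much of their time waiting for the new model. Overlap Synchronization Parallel (OSP) [2] lets them keep computing during this time. Its successor LOSP, due to Wang, Qu, Guo, Wang, Li and Zhuang [1], also corrects each worker's stale model with that worker's previous update.

The main theorem of [1] bounds the average squared gradient norm of LOSP on a smooth non-convex objective. Its proof expands every accumulated update into true gradients and sampling noise, which has two costs. Sums of gradients from two rounds must be carried through the calculation and reindexed at the end. Moreover, the two parts are not orthogonal, because early noise moves the points at which later gradients are evaluated.

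We instead center each accumulated update at its *conditional mean given the start of the round*. This decomposition is orthogonal by definition. The variance needs no expansion into gradients, since a local step is a Lipschitz map followed by fresh noise.

This paper makes three contributions.

- We prove Theorem 1 of [1] from one elementary lemma and a one-round inequality. No result of [1] is used.
- We obtain a sharper bound, whose leading noise term is smaller by a factor equal to the average number of local updates. The linear speedup corollary of [1] follows with its stated constant.
- We show by example that Lemma 3 of [1] fails in general, so the new proof also closes a gap.

Section II reviews earlier analyses, and Section III fixes the problem. Section IV recalls LOSP and explains the design of the proof. Section V states the results, Section VI compares the two proofs, and Section VII concludes. The proofs are in the appendices.

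## II. Related Work

The closest work is [1], which extends [2] and contains the only earlier argument for this theorem that we know of. Like [1], we start from the smoothness inequality and the identity $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$. This opening is standard for asynchronous and local SGD [3], [4].

General frameworks give compact analyses of many related methods. Stich and Karimireddy [5] treat delays and local steps through error feedback. Tyurin and Sivtsov [6] use computation trees in which every gradient is applied with a common step size. Their theorem does not cover LOSP as stated, since LOSP weights one gradient differently in the worker, in the server and in the compensation.

Other overlapped methods have been analyzed recently. Maziane et al. [7] allow unequal numbers of local steps, with a different merge rule and a bound on the second moment of the stochastic gradients. Kopyshevskiy et al. [8] analyze a two-stage method with a potential containing the squared distance between two copies of the model. Our potential is of this familiar type.

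The tools we use for the noise also have precedents. Karimireddy et al. [9] note that local gradients depend on earlier noise, and separate the two at the price of a factor of two. Glasgow et al. [10] study local SGD through the mean of the local trajectory, and Khaled et al. [11] bound the spread of the local iterates by a recursion in the convex case. The Lipschitz property of a gradient step is a basic tool of stability analysis [12]. What we add is a combination of these tools that reduces the LOSP theorem to a single round and loses nothing in the constants.

## III. Problem Definition and Preliminaries

The goal is to minimize a possibly non-convex function $F:\mathbb R^d\to\mathbb R$ using stochastic gradients $g(\omega;\xi)$. Table I lists the notation. All norms are Euclidean.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $P$, $N$ | Numbers of workers and of rounds |
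| $\eta>0$, $\gamma\ge 0$ | Learning rate and compensation step size |
| $K_t^i\ge1$ | Number of local updates of worker $i$ in round $t$ |
| $K$ | Largest $K_t^i$, written $K_{max}$ in [1] |
| $\omega_t$ | Global model |
| $x_{t,k}^i$ | Local model, written $\omega_{t-1,k}^i$ in [1] |
| $\mathbb E_t$ | Expectation given all samples drawn before round $t$ |
| $\mathbb V_tX$ | Conditional variance $\mathbb E_t\lVert X-\mathbb E_tX\rVert^2$ |

If a vector $a$ is determined before round $t$, then
$$\mathbb E_t\|X-a\|^2=\|\mathbb E_tX-a\|^2+\mathbb V_tX. \tag{1}$$

## IV. The Framework of the Proof

### A. Update Rules of LOSP

LOSP starts from a given point $\omega_1=\omega_0$ with $G_0^i=0$. Round $t\ge1$ computes
$$
\begin{aligned}
x_{t,0}^i&=\omega_{t-1}-\gamma\eta G_{t-1}^i,\\
x_{t,k}^i&=x_{t,0}^i-\eta Y_{t,k}^i, & Y_{t,k}^i&=\sum_{j=0}^{k-1}g(x_{t,j}^i;\xi_{t,j}^i),\\
\omega_{t+1}&=\omega_t-\eta\bar G_t, & \bar G_t&=\frac1P\sum_{i=1}^PG_t^i,\qquad G_t^i=Y_{t,K_t^i}^i .
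\end{aligned}
$$
As in the analysis of [1], the samples $\xi_{t,k}^i$ are i.i.d. and the counts $K_t^i$ are nonrandom.

### B. Design of the Proof

**Staleness.** Put $H_t^i=\bar G_{t-1}-\gamma G_{t-1}^i$, so that $H_1^i=0$. The update rules give
$$x_{t,k}^i-\omega_t=\eta\,(H_t^i-Y_{t,k}^i). \tag{2}$$
The past thus enters a worker's deviation only through $H_t^i$. We add a multiple of $\|H_t^i\|^2$ to the objective and study one round of the resulting potential.

**Means and variances.** By (1), every second moment in that round is a squared mean plus a variance. The learning-rate condition makes the squared means smaller than a negative term already present in the descent inequality. The variances add up to the noise term of the theorem.

## V. Theoretical Analysis

### A. Assumptions

The assumptions are those of [1].

**Assumption 1.**

1. *$F$ is differentiable and $\nabla F$ is $L$-Lipschitz, with $L>0$.*
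2. *$F(\omega_t)\ge F_{\inf}$ for all $t$.*
3. *For every $\omega$, $\mathbb E_\xi\, g(\omega;\xi)=\nabla F(\omega)$ and $\mathbb E_\xi\|g(\omega;\xi)-\nabla F(\omega)\|^2\le\sigma^2$.*

**Assumption 2.** *In every round, $\frac1P\sum_iK_t^i=\bar K$ and $\frac1P\sum_i(K_t^i-\bar K)^2\le M$.*

We write
$$h=\eta L,\qquad \Delta=F(\omega_1)-F_{\inf},\qquad Q=\bar K^2+M,$$
so that $\frac1P\sum_i(K_t^i)^2\le Q$. If $F$ has a minimizer $\omega_\star$, one may take $F_{\inf}=F(\omega_\star)$. The noise terms are expressed through
$$R(c)=\frac{\bar K}{P}+h\Big(c\,(Q-\bar K)+3\gamma^2Q+\frac{3\bar K^2}{P}\Big).$$

### B. Convergence Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$hK+3h^2\Big(\frac{K(K-1)}2+K\bar K+\gamma^2K^2\Big)\le1. \tag{3}$$
*Then, for every $N\ge1$,*
$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(\omega_t)\|^2\le\frac{2\Delta}{N\eta\bar K}+\frac{h\sigma^2}{\bar K}\,R\Big(1+\frac2P\Big). \tag{4}$$
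*Consequently,*
$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(\omega_t)\|^2\le\frac{2\Delta}{N\eta\bar K}+h\sigma^2R\Big(\frac32\Big). \tag{5}$$

*Proof:* Given in Appendices A and B. ∎

Condition (3) is the learning-rate condition of [1, Theorem 1], multiplied out. Inequality (5) is term for term its conclusion [1, (12)].

The appendix of [1] ends with a stronger bound than its theorem states, namely (4) with $R(3/2)$ in place of $R(1+2/P)$. For $P\ge4$ this is immediate from (4). Appendix D, which no other result needs, proves it for every $P$.

The factor $1/\bar K$ in (4) yields the speedup in the number of local updates.

**Corollary 2.** *Let $\Delta,\sigma>0$, and let the hypotheses of Theorem 1 hold with $\eta=\sqrt{\Delta P/(\bar KL\sigma^2N)}$. Put $A_1=L\big(\frac32(Q-\bar K)+3\gamma^2Q+3\bar K^2/P\big)$. If $N\ge 2\Delta A_1^2P^3/(\bar K^3L\sigma^2)$, then*
$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(\omega_t)\|^2\le4\sqrt{\frac{\Delta L\sigma^2}{\bar KPN}}.$$

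*Proof:* Given in Appendix C. ∎

This is Corollary 2 of [1]. The second threshold on $N$ imposed there is meant to secure (3), which is already a hypothesis and holds for all large $N$.

## VI. Comparison with the Original Proof

**Structure.** Table II shows what the new argument removes.

**TABLE II. The two proofs**

| | Proof in [1] | This proof |
|---|---|---|
| Auxiliary lemmas | Four | One |
| Moment estimates | Contain sums of random gradients | One scalar variance recursion |
| Delay and compensation | Bounded separately | One vector $H_t^i$ |
| Gradient terms | Cancel after summing and reindexing rounds | Cancel within each round |

**Correctness.** Lemma 3 of [1], in the numbering of the authors' manuscript, asserts that
$$\mathbb E\|G_t^i\|^2\le K_t^i\sigma^2+\mathbb E\Big\|\sum_{k<K_t^i}\nabla F(x_{t,k}^i)\Big\|^2 .$$
Take $d=P=1$, $K_1^1=2$, $F(x)=L\cos x$ and $\omega_0=0$. Let the gradient noises $z_0,z_1$ be independent and uniform on $\{-\sigma,\sigma\}$. Then $G_1^1=z_0+L\sin(\eta z_0)+z_1$. The left side exceeds the right side by $2L\sigma\sin(\eta\sigma)$, which is positive whenever $0<\eta\sigma<\pi$.

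Lemmas 4–6 of [1] rest on the same orthogonality claim. Inserting the factor of two from [9] would repair them, but would change both (3) and (5).

## VII. Conclusion

Centering the local updates at their conditional means reduces the convergence theorem for LOSP to one variance recursion and one round of descent. The resulting proof keeps the assumptions, the range of learning rates and the constants of the original statement.

## Appendix A: Proof of the Variance Lemma

All iterates and gradients have finite second moments, by Assumption 1 and induction.

**Lemma 3.** *Under (3), for $0\le k\le K_t^i$,*
$$\mathbb V_tY_{t,k}^i\le\sigma^2\min\{\,k+2hk(k-1),\ 2k\,\}.$$

*Proof.* Drop the indices $t,i$. The map $\phi(y)=y+\nabla F(x_0-\eta y)$ is determined before round $t$ and is $(1+h)$-Lipschitz. We have $Y_{k+1}=\phi(Y_k)+z_k$, where, given all earlier samples, $z_k$ has mean zero and second moment at most $\sigma^2$. By (1),
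$$\mathbb V_tY_{k+1}\le\mathbb E_t\|\phi(Y_k)-\phi(\mathbb E_tY_k)\|^2+\sigma^2\le(1+h)^2\,\mathbb V_tY_k+\sigma^2 .$$
Since $Y_0=0$,
$$\mathbb V_tY_k\le\sigma^2\sum_{j<k}(1+h)^{2j}\le\sigma^2\,\frac{(1+h)^{2k}-1}{2h}. \tag{6}$$
Condition (3) gives $hK+\frac32(hK)^2\le1$, so $hK\le0.6$. By convexity $e^y\le1+2y$ on $[0,1.2]$, because $e^{1.2}<3.4$. Hence $(1+h)^{2j}\le1+4hj$ for $j\le K$. Substituting this into the two bounds in (6) proves the lemma. □

## Appendix B: Proof of Theorem 1

Set $K_{N+1}^i=K_N^i$, which does not affect the first $N$ rounds, and define
$$\Phi_t=\frac2\eta\big(F(\omega_t)-F_{\inf}\big)+\frac{3h^2}{2P}\sum_iK_t^i\|H_t^i\|^2 .$$
Fix $t\le N$. Sums over $k$ run over $0\le k<K_t^i$. Put
$$u=\nabla F(\omega_t),\qquad m_k^i=\mathbb E_t\nabla F(x_{t,k}^i),\qquad S_i=\sum_k\|m_k^i\|^2,\qquad S=\frac1P\sum_iS_i .$$
Unbiasedness gives $\mathbb E_tY_{t,k}^i=\sum_{j<k}m_j^i$.

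**One round.** By smoothness,
$$
\begin{aligned}
\frac2\eta\big(\mathbb E_tF(\omega_{t+1})-F(\omega_t)\big)
&\le-\frac2P\sum_{i,k}\langle u,m_k^i\rangle+h\,\mathbb E_t\|\bar G_t\|^2\\
&=-\bar K\|u\|^2-S+\frac1P\sum_{i,k}\|u-m_k^i\|^2+h\,\mathbb E_t\|\bar G_t\|^2 .
\end{aligned}
$$
By (1), (2) and $\|a-b\|^2\le\frac32\|a\|^2+3\|b\|^2$,
$$
\begin{aligned}
\|u-m_k^i\|^2&\le\mathbb E_t\|u-\nabla F(x_{t,k}^i)\|^2\le h^2\,\mathbb E_t\|H_t^i-Y_{t,k}^i\|^2\\
&\le h^2\Big(\tfrac32\|H_t^i\|^2+3\|\mathbb E_tY_{t,k}^i\|^2+\mathbb V_tY_{t,k}^i\Big).
\end{aligned}\tag{7}
$$
The terms in $H_t^i$ add up to the second term of $\Phi_t$. Splitting $\mathbb E_t\|\bar G_t\|^2$ and $\mathbb E_t\|H_{t+1}^i\|^2$ by (1), we obtain
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\bar K\|u\|^2-S+T_{\rm mean}+T_{\rm var}, \tag{8}$$
where
$$
\begin{aligned}
T_{\rm mean}&=h\|\mathbb E_t\bar G_t\|^2+\frac{3h^2}{2P}\sum_iK_{t+1}^i\|\mathbb E_tH_{t+1}^i\|^2+\frac{3h^2}P\sum_{i,k}\|\mathbb E_tY_{t,k}^i\|^2,\\
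T_{\rm var}&=h\,\mathbb V_t\bar G_t+\frac{3h^2}{2P}\sum_iK_{t+1}^i\,\mathbb V_tH_{t+1}^i+\frac{h^2}P\sum_{i,k}\mathbb V_tY_{t,k}^i .
\end{aligned}
$$

**Means.** The Cauchy–Schwarz inequality gives $\|\mathbb E_tY_{t,k}^i\|^2\le kS_i$ and $\|\mathbb E_t\bar G_t\|^2\le\bar KS$. Hence $\|\mathbb E_tH_{t+1}^i\|^2\le2\bar KS+2\gamma^2KS_i$. By (3) and $\bar K\le K$,
$$T_{\rm mean}\le\Big[h\bar K+3h^2\Big(\bar K^2+\gamma^2K^2+\frac{K(K-1)}2\Big)\Big]S\le S .$$

**Variances.** Given the earlier rounds, $G_t^1,\dots,G_t^P$ are independent, since each depends only on its own worker's samples. Therefore
$$\mathbb V_t\bar G_t=\frac1{P^2}\sum_i\mathbb V_tG_t^i,\qquad \mathbb V_tH_{t+1}^i=\mathbb V_t\bar G_t+\Big(\gamma^2-\frac{2\gamma}P\Big)\mathbb V_tG_t^i\le2\sigma^2\Big(\frac{\bar K}P+\gamma^2K_t^i\Big),$$
where the inequality uses $\gamma\ge0$ and the second bound of Lemma 3. Also, $\frac1P\sum_iK_{t+1}^iK_t^i\le Q$ by Cauchy–Schwarz. Applying the first bound of Lemma 3 to the first term of $T_{\rm var}$ and the second bound to its last term gives
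$$T_{\rm var}\le\frac{h\sigma^2}P\big(\bar K+2h(Q-\bar K)\big)+3h^2\sigma^2\Big(\frac{\bar K^2}P+\gamma^2Q\Big)+h^2\sigma^2(Q-\bar K)=h\sigma^2R\Big(1+\frac2P\Big).$$

**Summation.** Inequality (8) now yields
$$\bar K\|\nabla F(\omega_t)\|^2\le\Phi_t-\mathbb E_t\Phi_{t+1}+h\sigma^2R(1+2/P).$$
Take expectations and sum over $t$. Since $\Phi_1=2\Delta/\eta$ and $\Phi_{N+1}\ge0$, this proves (4).

It remains to deduce (5). If $\bar K>1$, then $\bar K\ge1+1/P$ because $P\bar K$ is an integer. Thus $1+2/P\le\frac32\bar K$, and so $R(1+2/P)\le\bar KR(3/2)$. If $\bar K=1$, then every $K_t^i$ equals $1$. We may then apply (4) with $M=0$, for which $Q-\bar K=0$, and the right side of (5) is nondecreasing in $M$. □

## Appendix C: Proof of Corollary 2

The threshold on $N$ says that $\eta A_1\le\bar K/(\sqrt2P)$. We claim that the noise factor in (4) satisfies
$$R(1+2/P)\le\frac{\bar K}P+\frac43\eta A_1\le\frac{2\bar K}P .$$
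For $P\ge2$, the first inequality follows from $1+2/P\le2$. For $P=1$ we may take $M=0$, which does not increase $A_1$, and it follows from $Q-\bar K\le\bar K^2$. The second inequality holds because $4\le3\sqrt2$.

The right side of (4) is therefore at most $2\Delta/(N\eta\bar K)+2\eta L\sigma^2/P$. For the given $\eta$, each summand equals $2\sqrt{\Delta L\sigma^2/(\bar KPN)}$. □

## Appendix D: A Refinement for Few Workers

We show that (4) also holds with $R(3/2)$ in place of $R(1+2/P)$. Make two changes in Appendix B.

- Replace the weights $(\frac32,3)$ in (7) by $(\frac54,5)$, and change $\Phi_t$, $T_{\rm mean}$ and $T_{\rm var}$ accordingly.
- Keep the term $w_k^i=\mathbb V_t\nabla F(x_{t,k}^i)$ that the first inequality of (7) discards. This subtracts $W=\frac1P\sum_{i,k}w_k^i$ from the right side of (8).

**Means.** Expanding the square gives
$$\frac1P\sum_i\|\mathbb E_tH_{t+1}^i\|^2=(1-2\gamma)\|\mathbb E_t\bar G_t\|^2+\frac{\gamma^2}P\sum_i\|\mathbb E_tG_t^i\|^2\le(\bar K+\gamma^2K)S .$$
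Hence
$$T_{\rm mean}\le\Big[h\bar K+\tfrac54h^2(K\bar K+\gamma^2K^2)+\tfrac52h^2K(K-1)\Big]S .$$
Since $hK\le1$, we have $h^2K(K-1)\le h^2K\bar K+h(K-\bar K)$. The bracket is thus at most the left side of (3), and again $T_{\rm mean}\le S$.

**Variances.** Fix $i$, and put $n=K_t^i\le P\bar K$ and $\theta=h/P$. Condition (3) gives $h\bar K+3(h\bar K)^2\le1$, so $\theta n\le h\bar K\le\frac12$.

Write $G_t^i=\sum_k\nabla F(x_{t,k}^i)+\sum_kz_k$, with $z_k$ as in Appendix A. The noises are mutually orthogonal, and $\nabla F(x_{t,k}^i)$ is uncorrelated with $z_j$ for $j\ge k$. By Cauchy–Schwarz and $2ab\le\frac12a^2+2b^2$,
$$\theta\,\mathbb V_tG_t^i\le\theta n\sum_kw_k^i+2\theta\sum_k\sqrt{w_k^i\,k\sigma^2}+\theta n\sigma^2\le\sum_kw_k^i+\theta^2n(n-1)\sigma^2+\theta n\sigma^2 .$$
Since $\theta\le h$ and $n\le P\bar K$, we have $\theta^2n(n-1)\le\frac{h^2}2\big(n(n-1)+n\bar K/P\big)$. Averaging over $i$ gives
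$$h\,\mathbb V_t\bar G_t-W\le\frac{h\sigma^2\bar K}P+\frac{h^2\sigma^2}2\Big(Q-\bar K+\frac{\bar K^2}P\Big).$$
As in Appendix B, the other two terms of $T_{\rm var}$ total at most $\frac52h^2\sigma^2(\bar K^2/P+\gamma^2Q)+h^2\sigma^2(Q-\bar K)$. Thus $T_{\rm var}-W\le h\sigma^2R(3/2)$, and the same summation proves the claim. □
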